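\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Fixed-Time Disturbance Observer-Based MPC With Order-Optimal Tracking Accuracy for a Rate-Limited Quadrotor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observer-based model predictive control (MPC) commonly freezes the disturbance estimate over the horizon. This paper shows that, for a quadrotor whose inputs are bounded thrust and body rates, freezing costs at most a constant factor in worst-case ultimate accuracy. Measurements are noise-free, the observer is exact after a known time, and each optimization is solved globally over a horizon longer than the time of a half turn. The thrust vector needed for tracking is Lipschitz, stays away from zero and from the thrust limit, and turns at no more than a fraction $\kappa\in[1/2,1)$ of the body-rate limit. First, a quadratic-cost nonlinear MPC without a body-rate penalty is shown to have, locally, an ultimate error that vanishes with the sampling period $h$. With fixed weights, every positive penalty destroys this property. Then, one scalar in the weights is scheduled. If $h/(1-\kappa)$ is small, the position error becomes $O(h^3/(1-\kappa)^2)$ in finite time, from every initial state and without knowledge of $\kappa$. Finally, when the Lipschitz bound permits turning at the body-rate limit, a matching worst-case lower bound is proved for all deterministic causal controllers with the same sampling period.
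\end{abstract}

\begin{IEEEkeywords}
Trajectory Tracking Control, Fixed-Time Disturbance Observer, Model Predictive Control, Minimax Accuracy, Quadrotor UAV.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{Q}{uadrotors} have to follow trajectories in wind, with unknown payloads and with poorly modeled drag. Model predictive control (MPC) suits these tasks because it handles nonlinear dynamics and actuator limits in one optimization. However, disturbances make its predictions wrong.

The usual remedies fall into two groups. The first group adds a disturbance estimate to the prediction model. Offset-free MPC removes the error caused by disturbances that become constant \cite{pannocchia,morari} or that obey a known linear model \cite{maeder}. For quadrotors, Xu \emph{et al.} \cite{xu} use a fixed-time disturbance observer (FxTDO), whose estimate of a rate-bounded force is exact after a bounded time. Related predictive designs appear in \cite{shayan,sun}. In \cite{xu}, the estimate is frozen over the horizon and stability is argued for the prediction model, which leaves open whether the exactness of the observer survives in closed loop. Almost global and semiglobal guarantees for quadrotor MPC are given in \cite{andrien,yang}, but they do not concern exact rejection of time-varying forces.

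The second group uses sliding modes, which reject bounded matched disturbances exactly \cite{utkin}. Under sampling with period $h$, a sliding mode of order $j$ has accuracy of order $h^j$ \cite{levant}. When combined with MPC, the sliding mode is typically a separate loop that takes part of the control authority \cite{rubagotti}.

\textbf{Motivations:} A quadrotor cancels a lateral force by turning its thrust axis. A varying force therefore calls for a sustained body rate that a frozen model does not predict. It is natural to expect that high accuracy needs a forecast of the disturbance, and to ask how much is lost without one. Under the assumptions of Section II, the loss turns out to be at most a constant factor. The contributions are the following.
\begin{enumerate}
\item A nonlinear MPC with a frozen estimate and no body-rate penalty is shown to generate a sliding mode by itself. With fixed weights, its local tracking error vanishes with $h$ whenever the required turning rate is at most a fraction $\kappa<1$ of the limit (Theorem 1). Any positive body-rate penalty leaves an error that does not vanish with $h$ (Theorem 4).
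\item The least worst-case ultimate position error over deterministic sampled controllers is shown to be of order $h^3/(1-\kappa)^2$. This holds uniformly for $\kappa\in[1/2,1)$ and small $h/(1-\kappa)$, when the disturbance rate bound permits turning at the limit. One MPC with scheduled weights attains this order from every initial state without knowing $\kappa$ (Theorems 2 and 3).
\end{enumerate}

Several ingredients are classical. Quadratic problems without an input penalty have saturated arcs followed by singular arcs \cite{wonham}, and saturated deadbeat control produces discrete sliding modes \cite{bartolini}. The schedule borrows from scheduled Riccati designs \cite{megretski}, prescribed-time gains \cite{song} and switching adaptation \cite{miller}. To our knowledge, the new parts are the comparison of successive nonconvex MPC problems up to the full rate limit (Lemma 3), and the accuracy law with its sharp dependence on the margin.

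Section II states the model and the objective. Section III designs and analyzes the controller. Section IV proves the lower bounds, and Section V concludes.

\section{Model and Control Objective Statement}
Let $p,v\in\mathbb R^3$ be the position and velocity, $m$ the mass, $g$ the gravity vector and $f_d$ the lumped disturbance. Let $n$ be the unit vector along the body $z$-axis, $F$ the collective thrust divided by $m$, and $\omega$ the angular velocity. All vectors are expressed in the world frame. As in the prediction model of \cite{xu}, the inputs are thrust and angular velocity:
\begin{equation}\label{model}
\begin{gathered}
\dot p=v,\qquad \dot v=-Fn+g+f_d/m,\qquad \dot n=\omega\times n,\\
0\le F\le\bar F,\qquad |\omega|\le\bar\omega .
\end{gathered}
\end{equation}
Here $|\cdot|$ is the Euclidean norm. Yaw does not affect the position and is not controlled.

\emph{The unit of time is chosen so that $\bar\omega=1$.} The axis $n$ can then follow exactly those curves on the unit sphere that have speed at most one.

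For a reference $p_r$, the error $e=p-p_r$ satisfies
\begin{equation}\label{error}
\ddot e=w-Fn,\qquad w=g+f_d/m-\ddot p_r .
\end{equation}
Exact tracking means $Fn=w$. Away from free fall, this requires that $|w|\le\bar F$ and that the direction of $w$ turn at a rate of at most one. The first assumption is the strict form of these requirements.

\begin{Ass}
The signal $w$ is $L$-Lipschitz, and for all $t,t'$,
\begin{equation}\label{class}
\begin{gathered}
0<w_{\min}\le|w(t)|\le w_{\max}<\bar F,\\
\angle(w(t),w(t'))\le\kappa|t-t'|,
\end{gathered}
\end{equation}
where $\kappa\in[1/2,1)$.
\end{Ass}

Denote this class by $\mathcal W_\kappa$, and call $\mu=1-\kappa$ the \emph{margin}. Slower signals belong to $\mathcal W_{1/2}$. In hover, the bounds $|f_d|\le\delta$ and $|\dot f_d|\le\bar\delta$ of \cite{xu} imply Assumption 1 if
\[
\delta<m\min\{|g|,\bar F-|g|\},\qquad \bar\delta<\bar\omega(m|g|-\delta).
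\]

\begin{Ass}
The state is measured exactly, and an estimate $\hat f_d$ equals $f_d$ for all $t\ge\overline T$, where $\overline T$ is known.
\end{Ass}

This is the property for which the FxTDO of \cite{xu} is designed when $\dot f_d$ has a known bound. The scalar fixed-time differentiator of \cite{moreno}, applied to each component, also provides it. Nothing else about the observer is used. Any admissible input may be applied before $\overline T$.

A \emph{sampled controller} is a deterministic rule that, at each instant $t_k=kh$, selects an admissible input on $[t_k,t_{k+1})$. It may use the whole reference and the history of the state and of $w$ up to $t_k$. The objective is to determine the order of
\begin{equation}\label{minimax}
\mathcal E^*(h,\kappa)=\inf\,\sup\,\limsup_{t\to\infty}|e(t)|
\end{equation}
and to attain it by MPC. The infimum is over sampled controllers. The supremum is over initial states and $w\in\mathcal W_\kappa$.

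\section{Design of the FxTDO-MPC Algorithm}

\subsection{Prediction Problem}
At $t_k\ge\overline T$, the observer supplies $w_k=w(t_k)$. The prediction model is
\begin{equation}\label{pred}
\ddot e=w_k-Fn,\qquad \dot n=\omega\times n,
\end{equation}
with the measured initial state and the input limits of \eqref{model}. Fix a horizon $T>\pi$ and a weight $q_v\ge0$. For a time constant $\tau>0$ and a weight $r_\omega\ge0$, the controller minimizes
\begin{multline}\label{cost}
J=\int_0^T\Big(\frac{|e|^2}{\tau^4}+\frac{q_v|\dot e|^2}{\tau^2}+|Fn-w_k|^2\\
+r_\omega|\omega|^2\Big)ds+V_\tau(e(T),\dot e(T))
\end{multline}
over measurable inputs. The terminal cost is the Riccati cost of the double integrator:
\[
V_\tau=\frac{\alpha|e|^2}{\tau^3}+\frac{2e\cdot\dot e}{\tau^2}+\frac{\alpha|\dot e|^2}{\tau},
\qquad \alpha=\sqrt{2+q_v}.
\]

A minimizer exists. Indeed, along a subsequence of a minimizing sequence, the inputs converge weakly and the states uniformly, and the integrand is convex in the inputs. Any minimizer is called a \emph{plan}. Its first $h$ time units are applied. During that period,
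\begin{equation}\label{mismatch}
|e_{\rm true}-e_{\rm plan}|\le Ch^3,\qquad |\dot e_{\rm true}-\dot e_{\rm plan}|\le Ch^2 .
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $w_{\min},w_{\max},L,\bar F,T,q_v$, and \emph{not on $h$, $\kappa$, $\tau$ or the initial state}.

\begin{Rem}
Thrust and attitude errors are both penalized, since
\[
|Fn-w_k|^2=(F-|w_k|)^2+F|w_k|\,\big|n-w_k/|w_k|\big|^2 .
\]
This term, the terminal cost and the continuous-time inputs differ from the implementation in \cite{xu}. In addition, the reference acceleration is frozen together with the disturbance, and there are no state or terminal constraints.
\end{Rem}

For the rest of this section, Assumptions 1 and 2 hold and $r_\omega=0$. Within one prediction, write $w$ for $w_k$ and define
\begin{equation}\label{variables}
\begin{gathered}
z=(z_1,z_2)=(e/\tau^2,\dot e/\tau),\qquad Kz=z_1+\alpha z_2,\\
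b=w+Kz,\qquad \sigma=b-Fn,\qquad \vartheta=\angle(n,b).
\end{gathered}
\end{equation}
The vector $b$ is the thrust vector that would be optimal without input limits. Adding $\dot V_\tau$ to the integrand of \eqref{cost} gives $|\sigma|^2$. Hence
\begin{equation}\label{square}
J=V_\tau(e(0),\dot e(0))+\int_0^T|\sigma|^2ds .
\end{equation}
Moreover,
\begin{equation}\label{slow}
\tau\dot z=Az+\begin{bmatrix}0\\ \sigma\end{bmatrix},\qquad
A=\begin{bmatrix}0&I\\-I&-\alpha I\end{bmatrix}.
\end{equation}
Since $A$ is Hurwitz,
\begin{equation}\label{basic}
\begin{aligned}
|z(s)|&\le C\Big(|z(0)|+\frac1\tau\int_0^s|\sigma|\Big),\\
|\dot b|&\le C(|z|+|\sigma|)/\tau .
\end{aligned}
\end{equation}

\subsection{Related Lemmas}
For given $w$ and $\tau$, call a state \emph{$\eps$-small} if
\begin{equation}\label{small}
|z|\le\eps\min\{1,\tau\},\qquad \vartheta\le\eps\tau .
\end{equation}
Every state is $\eps$-small once $\tau$ is large enough. Throughout, $\eps$ is below a sufficiently small constant $c$. In particular, $w_{\min}/2\le|b|\le\bar F$ whenever $|z|\le C\eps$.

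For $x\ge0$, let
\[
H(x)=\sin^2(\min\{x,\pi/2\}),\qquad G(x)=\int_0^xH(u)\,du .
\]
If $0<|b|\le\bar F$, then
\begin{equation}\label{bestF}
\min_{0\le F\le\bar F}|b-Fn|^2=|b|^2H(\vartheta),
\end{equation}
and the minimum is attained at $F=(b\cdot n)_+$, where $x_+=\max\{x,0\}$. The function $\sqrt H$ is concave and nondecreasing, and $G$ is convex. Thus, for $\lambda\ge1$,
\begin{equation}\label{HG}
\begin{gathered}
H(\lambda x)\le\lambda^2H(x),\qquad \lambda G(x)\le G(\lambda x),\\
x^2/25\le H(x)\le x^2\quad(0\le x\le5).
\end{gathered}
\end{equation}

\begin{Lem}
From an $\eps$-small state, model \eqref{pred} has an admissible input on $[0,\infty)$ with
\[
\int_0^\infty|\sigma|^2ds\le|w|^2G\big((1+C\eps)\vartheta(0)\big).
\]
\end{Lem}

\textbf{Proof:} Let $\Gamma(s)$ move along a shortest arc from $n(0)$ to $b(0)/|b(0)|$ at speed $1-C_1\eps\ge1/2$, and then stay there. The constant $C_1$ is chosen below. Set $n=Q\Gamma$ and $F=(b\cdot n)_+$, where the rotation $Q(s)$ starts at the identity and has angular velocity $b\times\dot b/|b|^2$. Together with \eqref{slow}, this is a locally Lipschitz differential equation for $(z,Q)$ while $b\ne0$.

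The rotation carries the direction of $b(0)$ to that of $b(s)$. Therefore
\[
\vartheta(s)=\big(\vartheta(0)-(1-C_1\eps)s\big)_+ .
\]
As long as $w_{\min}/2\le|b|\le\bar F$, we have $|\sigma|\le\bar F\vartheta(0)$, with $\sigma=0$ after time $2\vartheta(0)$. By \eqref{small},
\begin{equation}\label{theta2}
\vartheta(0)^2/\tau\le\eps\vartheta(0)\le\pi\eps\min\{1,\tau\}.
\end{equation}
Hence \eqref{basic} gives $|z|\le C\eps\min\{1,\tau\}$ and $|\dot b|\le C\eps$, with constants independent of $C_1$. The bounds on $|b|$ thus persist for all time.

Choose $C_1$ so that $|\dot b|/|b|\le C_1\eps$. Then $|\dot n|\le1$, and the input is admissible. By \eqref{bestF}, its cost is at most
\[
(|w|+C\eps)^2\,G(\vartheta(0))/(1-C_1\eps).
\]
Now apply \eqref{HG}. \done

The remaining cost of a plan can be expressed as an angle $\Theta(s)\ge0$, defined by
\begin{equation}\label{Theta}
|w|^2G(\Theta(s))=\int_s^T|\sigma|^2 .
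\end{equation}
The next lemma shows that every plan reaches $\sigma=0$ at almost the full body rate.

\begin{Lem}
A plan starting from an $\eps$-small state remains $C\eps$-small. The function $\Theta$ has a first zero $S<T$, and
\begin{gather}
\dot\Theta\le-(1-C\eps)\quad\text{a.e. on }[0,S],\label{speed}\\
(1+C\eps)^{-1}\vartheta\le\Theta\le(1+C\eps)\vartheta\quad\text{on }[0,T].\label{equiv}
\end{gather}
\end{Lem}

\textbf{Proof:} By \eqref{square} and Lemma 1, $\int_0^T|\sigma|^2\le C\vartheta(0)^3$. Let $S_0=\min\{T,2\vartheta(0)\}$. The Cauchy--Schwarz inequality gives $\int_0^{S_0}|\sigma|\le C\vartheta(0)^2$. By \eqref{basic} and \eqref{theta2}, on $[0,S_0]$ we have $|z|\le C\eps\min\{1,\tau\}$ and
\[
\vartheta(s)\le\vartheta(0)+s+C\max_{[0,S_0]}|z|\le C\eps\tau .
\]
The state is therefore $C\eps$-small on this interval. Every tail of a plan is optimal, so Lemma 1 gives $\Theta\le(1+C\eps)\vartheta$ there.

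While $\Theta>0$ on $[0,S_0]$, differentiation of \eqref{Theta} gives, almost everywhere,
\begin{align*}
-|w|^2H(\Theta)\dot\Theta=|\sigma|^2&\ge|b|^2H(\vartheta)\\
&\ge(1-C\eps)|w|^2H(\Theta).
\end{align*}
Thus $\dot\Theta\le-(1-C\eps)$. Since $\vartheta(0)\le\pi<T$ and $\eps$ is small, $\Theta$ vanishes at a time $S\le(1+C\eps)\vartheta(0)$ with $S\le S_0$ and $S<T$.

On $[S,T]$, we have $\sigma=0$ almost everywhere. The bound on $z$ persists by \eqref{basic}, so $b\ne0$. By continuity, $\vartheta=0$ on $[S,T]$.

It remains to bound $\vartheta(s)$ for $s<S$. By \eqref{speed}, $S-s\le(1+C\eps)\Theta(s)$. Hence $\int_s^S|\sigma|\le C\Theta(s)^2$. Since $\Theta(s)\le C\eps\tau$, \eqref{basic} yields $\int_s^S|\dot b|\le C\eps\Theta(s)$. Finally, $\vartheta(S)=0$ gives
\[
\vartheta(s)\le S-s+C\int_s^S|\dot b|\le(1+C\eps)\Theta(s).
\]
This completes the proof. \done

Lemma 2 concerns a single prediction. It does not by itself give progress in closed loop, because the uncertainty $C\eps\vartheta$ in \eqref{equiv} can be much larger than $h$. Successive optimal costs must be compared directly.

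Let $\tau_k,z_k,\vartheta_k$ be the values at $t_k$. For the plan computed at $t_k$, write $\Theta_k=\Theta(0)$ and $\Theta_k'=\Theta(h)$.

\begin{Lem}
Suppose that the state at $t_k$ is $\eps$-small, that $h\le\eps\min\{1,\tau_k\}$, and that $0\le\tau_k-\tau_{k+1}\le h$. Then
\begin{equation}\label{step}
\Theta_{k+1}\le\Theta_k'+(\kappa+C\eps)h,\qquad
\vartheta_{k+1}\le2\Theta_k'+2h .
\end{equation}
\end{Lem}

\textbf{Proof:} Unmarked variables refer to the plan at $t_k$. Write $\tau=\tau_k$ and $\Theta'=\Theta_k'$. By Assumption 1,
\[
w_{k+1}=\gamma Rw_k,\qquad |\gamma-1|\le Ch,
\]
where $R$ is a rotation through an angle of at most $\kappa h$. Let $S'=\max\{S,h\}$. Lemma 2 gives $S'-h\le2\Theta'\le C\eps\tau$.

We construct a candidate for the problem at $t_{k+1}$, marked by $+$. It first joins the rotated old plan and then follows it with a delay.
\begin{enumerate}
\item For a time $\kappa h$, move $n^+$ at constant speed along a shortest arc from the measured axis to $Rn(h)$. This speed is at most one. Put $\bar b=\gamma Rb(h)$ and $F^+=(\bar b\cdot n^+)_+$.
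\item As $s$ runs through $[h,S']$, put $n^+=Rn(s)$, $F^+=\min\{\gamma F(s),\bar F\}$ and $\bar b=\gamma Rb(s)$.
\item Continue with the input of Lemma 1.
\end{enumerate}
On the first two pieces, $|\bar b|\le|w_{k+1}|+C\eps\le\bar F$, so the thrust is admissible. Set $\bar\sigma=\bar b-F^+n^+$.

\emph{Step 1: deviation from the old plan.} Compare the candidate with the old plan at time $h$ on the first piece, and at time $s$ on the second. On the first piece,
\[
|\ddot e^+|\le|\bar\sigma|+C|z(h)|\le C(\vartheta(h)+h+|z(h)|)\le C\eps\tau .
\]
On the second piece, $|\ddot e^+-\ddot e|\le Ch$ for a time of at most $C\eps\tau$. Together with \eqref{mismatch}, this gives $|\dot e^+-\dot e|\le C\eps\tau h$ on both pieces. Since $|\dot e(h)|\le C\eps\tau^2$, a second integration gives $|e^+-e|\le C\eps\tau^2h$.

Replacing $\tau$ by $\tau_{k+1}\ge\tau/2$ changes $z$ by at most $C|z|h/\tau\le C\eps h$. Therefore $|z^+-z|\le C\eps h$, and
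\begin{equation}\label{drift}
|b^+-\bar b|=|Kz^+-\gamma RKz|\le C\eps h .
\end{equation}
At the start of the candidate, this gives $\vartheta_{k+1}\le\vartheta(h)+\kappa h+C\eps h$. With \eqref{equiv}, the second inequality in \eqref{step} follows.

At the end of the second piece, $n^+$ points along $\bar b$. Thus $\vartheta^+\le C\eps h$ and the state is $C\eps$-small. Lemma 1 applies, and the third piece costs at most $C(\eps h)^3$.

\emph{Step 2: cost of the candidate.} On the second piece, $|\bar\sigma|\le\gamma|\sigma|$. This is an equality without clipping, and clipping reduces $|\bar\sigma|$ because $\bar b\cdot n^+\le\bar F$. The piece therefore contributes at most $|w_{k+1}|^2G(\Theta')$ to $\int|\bar\sigma|^2$.

At a time $u$ before the end of the first piece,
\[
\angle(n^+,\bar b)\le\vartheta(h)+u\le(1+C\eps)(\Theta'+u).
\]
By \eqref{bestF} and \eqref{HG}, the first two pieces together satisfy
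\begin{align*}
\frac{\int|\bar\sigma|^2}{|w_{k+1}|^2}
&\le G(\Theta')+(1+C\eps)\int_0^{\kappa h}H(\Theta'+u)\,du\\
&\le G(\Theta'+\kappa h)+C\eps h(\Theta'+h)^2 .
\end{align*}
Their duration is at most $2\Theta'+h$, so $\int|\bar\sigma|\le C(\Theta'+h)^2$.

By \eqref{drift}, $|\sigma^+|\le|\bar\sigma|+C\eps h$. Square this inequality, integrate, add the third piece, and truncate the candidate to $[0,T]$. Optimality at $t_{k+1}$ gives
\[
G(\Theta_{k+1})\le G(\Theta'+\kappa h)+C\eps h(\Theta'+h)^2 .
\]
Since $\kappa\ge1/2$, we have $H(\Theta'+\kappa h)\ge(\Theta'+h)^2/100$. By convexity of $G$, the right side is at most $G(\Theta'+\kappa h+100C\eps h)$. This proves the first inequality in \eqref{step}. \done

Thus each period removes almost $h$ from $\Theta$, while the change in $w$ adds back little more than $\kappa h$. The next lemma shows that the smallness needed for this argument persists.

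\begin{Lem}
There are constants $\eta,c_0\in(0,1)$ and $M\ge1$ with the following property. Let
\[
0<\eps\le c_0\mu,\qquad Mh\le\eps\min\{1,\tau_*\}.
\]
Renumber the samples from an instant $t_0\ge\overline T$ at which the state is $\eps^2$-small for some $\tau_0\ge\tau_*$. Let
\[
\tau_{k+1}=\max\{\tau_k-\eta h,\tau_*\}.
\]
Then the closed-loop state is $\eps$-small at every sample, and $\limsup_{t\to\infty}|z(t)|\le Ch$.
\end{Lem}

\textbf{Proof:} Take $c_0$ so small that Lemmas 1--3 hold for all $\eps\le c_0$, and that $Cc_0\le1/4$ for the constants in \eqref{speed} and \eqref{step}. Assume that the state is $\eps$-small at samples $0,\dots,k$. For $j\le k$, these two inequalities give
\begin{equation}\label{reach}
\Theta_{j+1}\le\max\{\Theta_j-\mu h/2,\,h\}.
\end{equation}

Call $j$ a \emph{reaching step} if $\Theta_j>h$. By \eqref{reach}, these steps form an initial segment of total duration at most $2\Theta_0/\mu\le4\vartheta_0/\mu$. Since $\vartheta_0\le\eps^2\tau_0$, we have $\tau_{j+1}\ge\tau_0/2$ in each reaching step when $c_0$ is small.

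Let $I_j=\int_0^h|\sigma|$ along the plan at $t_j$. By \eqref{Theta},
\[
I_j^2\le hw_{\max}^2\Theta_j^2(\Theta_j-\Theta_j').
\]
Also, $\Theta_j'\ge\Theta_{j+1}-h$ by \eqref{step}. Hence
\[
I_j\le w_{\max}\Theta_j(2h+\Theta_j-\Theta_{j+1}).
\]
Outside the reaching steps, this gives $I_j\le Ch^2$. Put $I_j'=I_j$ in reaching steps and $I_j'=0$ otherwise. Using $\Theta_j\le\Theta_0$ in reaching steps and telescoping, we obtain
\begin{equation}\label{sum}
\sum_{j\le k}I_j'\le C\vartheta_0^2/\mu .
\end{equation}

Choose a quadratic norm $\|\cdot\|$ and $\lambda_0>0$ with $\|\exp(As)\|\le\exp(-\lambda_0s)$ for $s\ge0$. By \eqref{slow}, \eqref{mismatch} and the update of $\tau$,
\[
\|z_{j+1}\|\le\Big(1+\frac{C\eta h}{\tau_j}\Big)
\Big(\mathrm e^{-\lambda_0h/\tau_j}\|z_j\|+C\frac{I_j+h^2}{\tau_j}\Big).
\]
Fix $\eta$ so small that $(1+C\eta x)\mathrm e^{-\lambda_0x}\le1-\eta x$ on $[0,1]$. For a suitable constant $C_2$, the numbers $y_j=(\|z_j\|-C_2h)_+$ then satisfy
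\begin{equation}\label{y}
y_{j+1}\le(1-\eta h/\tau_j)y_j+CI_j'/\tau_j .
\end{equation}
Note that $1-\eta h/\tau_j\le\tau_{j+1}/\tau_j$. Divide \eqref{y} by $\tau_{j+1}$ and sum. Using \eqref{sum}, and then \eqref{theta2} with $\eps^2$ in place of $\eps$, gives
\begin{align*}
|z_{k+1}|&\le Ch+C\frac{\tau_{k+1}}{\tau_0}\Big(|z_0|+\frac{\vartheta_0^2}{\mu\tau_0}\Big)\\
&\le C(M^{-1}+c_0)\,\eps\min\{1,\tau_{k+1}\}.
\end{align*}
For the angle, \eqref{step} gives, whether or not $k$ is a reaching step,
\[
\vartheta_{k+1}\le2\Theta_k+2h\le4h+8\eps^2\tau_{k+1}.
\]
The constants here do not depend on $M$ or $c_0$. For large $M$ and small $c_0$, the state at $t_{k+1}$ is $\eps$-small, which closes the induction.

There are finitely many reaching steps, so \eqref{y} gives $y_j\to0$. Between samples, \eqref{basic} and \eqref{mismatch} give $|z|\le C(|z_j|+(I_j+h^2)/\tau_j)$. This proves the ultimate bound. \done

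\subsection{Trajectory Tracking Controller Design}
The first result concerns the ordinary MPC with constant weights.

\begin{Thm}
Let Assumptions 1 and 2 hold, with $T>\pi$ and $r_\omega=0$. Fix any $\tau>0$ and put $\eps=c_0\mu$. Suppose that $Mh\le\eps\min\{1,\tau\}$ and that the state is $\eps^2$-small at some sample $t_k\ge\overline T$. Then
\[
\limsup_{t\to\infty}|e|\le C\tau^2h,\qquad \limsup_{t\to\infty}|\dot e|\le C\tau h .
\]
\end{Thm}

\textbf{Proof:} Apply Lemma 4 with $\tau_0=\tau_*=\tau$. \done

A large $\tau$ enlarges the admissible initial set, which includes an inverted vehicle once $\tau\ge\pi/\eps^2$. A small $\tau$ improves the accuracy. The following schedule obtains both benefits and does not use $\kappa$.
\begin{enumerate}
\item At the first sample $t_k\ge\overline T$, set $\eps=c_0/2$ and
\begin{equation}\label{reset}
\tau=\max\Big\{\frac{\pi+2|\dot e|}{\eps^2},\ \frac{\sqrt{2|e|}}{\eps}\Big\}.
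\end{equation}
\item At each later sample, replace $\tau$ by $\max\{\tau-\eta h,\,Mh/\eps\}$. If \eqref{small} fails for this value, \emph{restart}: halve $\eps$ and recompute $\tau$ from \eqref{reset}.
\item At every sample, minimize \eqref{cost} with the resulting $\tau$, and apply the plan for one period.
\end{enumerate}

The main result is the following.

\begin{Thm}
Let Assumptions 1 and 2 hold, with $T>\pi$, $r_\omega=0$ and $h\le c_0\mu/(2M)$. For every initial state and every choice of minimizers, the scheduled MPC restarts at most $\log_2(1/\mu)$ times. After a finite time, and for all later times,
\begin{equation}\label{main}
|e|\le\frac{Ch^3}{\mu^2},\qquad |\dot e|\le\frac{Ch^2}{\mu},\qquad \angle(n,w)\le Ch .
\end{equation}
\end{Thm}

\textbf{Proof:} Formula \eqref{reset} gives $\tau>1$ and makes the state $\eps^2$-small. The first number in the sequence $c_0/2,c_0/4,\dots$ that is at most $c_0\mu$ is larger than $c_0\mu/2$. If $\eps$ takes this value, Lemma 4 applies with $\tau_*=Mh/\eps\le1$, and no further restart occurs. This bounds the number of restarts and shows that $\eps>c_0\mu/2$ at all times.

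After the last restart, or after initialization if there is none, $\tau$ reaches $Mh/\eps$ in finite time. The test \eqref{small} holds at every later sample, so $|z_k|\le Mh$ and $\vartheta_k\le Mh$.

Since $\eps\le c_0$, Lemma 2 and \eqref{mismatch} give $|z|\le Ch$ between samples. Also,
\[
\angle(n,w)\le\vartheta_k+C|z_k|+2h\le Ch .
\]
Finally, $|e|\le\tau^2|z|$ and $|\dot e|\le\tau|z|$, where $\tau\le2Mh/(c_0\mu)$. This completes the proof. \done

\begin{Rem}
If $\kappa$ is known, one can initialize with $\eps=c_0\mu$. Then no restart occurs, and \eqref{main} holds for $t\ge\overline T+\tau_0/\eta+2h$, where $\tau_0$ is the initial value \eqref{reset}.
\end{Rem}

\begin{Rem}
An imperfect angular velocity loop only uses up part of the margin. Suppose that in each period the true axis stays within an angle $\kappa_ih$ of the planned axis, and that $w$ turns at a rate of at most $\kappa-\kappa_i$. Then \eqref{mismatch} still holds, and the measured axis in Lemma 3 is still within $\kappa h$ of $Rn(h)$. Theorems 1 and 2 follow by the same proofs.
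\end{Rem}

\section{Limits of Achievable Accuracy}
This section shows that neither the rate limit nor the position accuracy in Theorem 2 can be improved, apart from constants in the latter. It also shows that Theorem 1 requires $r_\omega=0$.

\subsection{Limits for Every Controller}
\begin{Lem}
Consider any admissible motion of \eqref{error}.

(a) On an interval of length $S\le1$, let $\zeta$ be a $C^2$ unit vector with $|\dot\zeta|\le1$ and $|\ddot\zeta|\le1$. If $\zeta\cdot n\le0$ and $\zeta\cdot w\ge\beta>0$ on this interval, then $\max|e|\ge\beta S^2/32$ there.

(b) Suppose that $w$ is $L$-Lipschitz and $|w|\ge w_{\min}$. If $\angle(n(t),w(t))=\varphi$, then $\max_{[t,t+1]}|e|\ge c\varphi^3$.
\end{Lem}

\textbf{Proof:} (a) Take the interval to be $[0,S]$, and let $\chi(u)=u^2(1-u)^2$. Since $F\ge0$, we have $\zeta\cdot\ddot e\ge\beta$. Two integrations by parts give
\[
\frac{\beta S}{30}\le\int_0^S\frac{d^2}{ds^2}\big[\chi(s/S)\zeta(s)\big]\cdot e\,ds
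\le\frac{1.06}{S}\max|e|.
\]
Here $\int_0^1|\chi''|=4/(3\sqrt3)$, $\int_0^1|\chi'|=1/8$ and $\int_0^1\chi=1/30$ were used.

(b) Let $\varphi>0$, and let $\zeta$ be the constant unit vector along $w(t)/|w(t)|-n(t)$. At time $t$,
\[
\zeta\cdot n=-\sin(\varphi/2),\qquad \zeta\cdot w\ge w_{\min}\sin(\varphi/2).
\]
Apply (a) with $S=\sin(\varphi/2)\min\{1,w_{\min}/(2L)\}$ and $\beta=\frac12w_{\min}\sin(\varphi/2)$. \done

Part (b) shows that the threshold $\kappa=1$ is sharp. If $\angle(w(t),w(t'))\ge|t-t'|+2\varphi$, then $\angle(n,w)\ge\varphi$ at one of the two instants. Every input then incurs an error of at least $c\varphi^3$, even if it is chosen with full knowledge of the future. Below the threshold, the accuracy is limited by sampling.

\begin{Thm}
Let $L\ge w_{\min}$, $\kappa\in[1/2,1)$ and $h\le\mu$. For every sampled controller and every initial state, there is $w\in\mathcal W_\kappa$ such that
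\[
\limsup_{t\to\infty}|e|\ge\frac{w_{\min}h^3}{2100\,\mu^2}.
\]
Consequently, for $h\le c_0\mu/(2M)$,
\begin{equation}\label{law}
\frac{c\,h^3}{(1-\kappa)^2}\le\mathcal E^*(h,\kappa)\le\frac{C\,h^3}{(1-\kappa)^2},
\end{equation}
and the MPC of Theorem 2 achieves the upper bound.
\end{Thm}

\textbf{Proof:} We use $w=w_{\min}d(t)$, where $d$ is a unit vector moving at speed at most $\kappa$. Such a signal lies in $\mathcal W_\kappa$ because $L\ge w_{\min}$. Put $S=h/(4\mu)\le1/4$.

At a sample $t_k$, the controller has already fixed $n_1=n(t_{k+1})$. Let $\varphi=\angle(n_1,d(t_k))$. We continue $d$ so that Lemma 5(a) applies on $[t_{k+1},t_{k+1}+S]$ with $\beta=w_{\min}\sin(h/4)$.

If $\varphi>1$, keep $d$ constant and let $\zeta$ be the unit vector along $d-n_1$. Then $\zeta\cdot n\le-\sin(1/2)+S<0$ and $\zeta\cdot d\ge\sin(1/2)$, as required.

If $\varphi\le1$, choose a unit-speed great circle $\Gamma$ with $\Gamma(0)=n_1$ and $\Gamma(\varphi)=d(t_k)$. Set
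\[
d(t)=\Gamma(\varphi+\kappa(t-t_k)),\qquad \zeta(t_{k+1}+s)=\Gamma'(s).
\]
At time $t_{k+1}+s$, the axis $n$ is within an angle $s$ of $n_1$. The vector $\zeta$ makes the angle $\pi/2+s$ with $n_1$. Hence $\zeta\cdot n\le0$. Moreover,
\[
\zeta\cdot d=\sin(\varphi+\kappa h-\mu s)\ge\sin(h/4),\qquad 0\le s\le S,
\]
because the argument of the sine lies in $[h/4,3/2]$.

In both cases, Lemma 5(a) gives
\[
\max|e|\ge\frac{w_{\min}h^2\sin(h/4)}{512\,\mu^2}\ge\frac{w_{\min}h^3}{2100\,\mu^2}.
\]
Return $d$ to its starting value at speed $\kappa$, and repeat the construction at a later sample, indefinitely. This proves the lower bound. The upper bound is Theorem 2. \done

The proof explains the form of \eqref{law}. One unseen period creates an attitude lag of order $h$. The spare body rate removes it in a time of order $h/\mu$, and two integrations give $h^3/\mu^2$.

\subsection{Effect of a Body-Rate Penalty}
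The cost used in \cite{xu} has a positive weight on the body rates. In \eqref{cost}, any such weight prevents exact tracking, even though the observer is exact.

\begin{Thm}
Let Assumption 2 hold, and fix $\tau>0$ and $r_\omega>0$ in \eqref{cost}. Let $w\in\mathcal W_\kappa$ be periodic with nonconstant direction. There are $h_0,e_0>0$ such that every closed-loop solution with $h\le h_0$ satisfies $\limsup_{t\to\infty}|e|\ge e_0$.
\end{Thm}

\textbf{Proof:} In this proof, constants may also depend on $\tau$, $r_\omega$ and $w$. Let $E=|e|+|\dot e|+\angle(n,w)$. The input $F=|w_k|$, $\omega=0$ shows that the optimal cost at $t_k$ is at most $CE(t_k)^2$.

For a plan, let $\Delta=\int_0^h|\omega|$. Replace $\omega$ by zero on $[0,h]$, and leave the inputs otherwise unchanged. Rotations preserve angles, so the axis changes by at most $\Delta$ throughout the horizon. Thus $e$, $\dot e$ and $\ddot e$ change by at most $C\Delta$.

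Apart from the rate penalty, $J$ is a nonnegative quadratic form in these variables. Optimality and the Cauchy--Schwarz inequality give
\[
\frac{r_\omega\Delta^2}{h}\le r_\omega\int_0^h|\omega|^2\le CE(t_k)\Delta+C\Delta^2 .
\]
For small $h$, it follows that $\Delta\le ChE(t_k)$.

Put $\bar E=\limsup E$ and $\bar e=\limsup|e|$. We may assume that $\bar e$ is finite. Since $|\ddot e|\le2\bar F$, Taylor's formula gives $\limsup|\dot e|\le C\bar e^{1/2}$. With Lemma 5(b),
\[
\bar E\le C(\bar e+\bar e^{1/2}+\bar e^{1/3}).
\]
By the bound on $\Delta$, the distance traveled by $n$ during one period of $w$ is asymptotically at most $C\bar E$. In every period, $w$ takes two directions separated by a fixed angle $\varphi_0>0$. The triangle inequality gives $\varphi_0\le C\bar E+2\bar E$. Hence $\bar e$ has a positive lower bound independent of $h$. \done

\section{Conclusion}
This paper determined the order of the best ultimate tracking accuracy of a sampled, rate-limited quadrotor, and showed that an MPC with a frozen estimate attains it. Without a body-rate penalty, the optimizer generates a sliding mode that persists up to the physical rate limit. Under Assumptions 1 and 2 and for small $h/(1-\kappa)$, scheduling one time constant gives the error $O(h^3/(1-\kappa)^2)$ from every initial state. When the disturbance can turn at the rate limit, no deterministic causal controller with the same sampling period improves on this order in the worst case.

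The results are theoretical. They assume exact measurements, global minimizers and inputs that may vary within a period, and the design constants have not been evaluated numerically. Measurement noise, torque limits, state constraints and inexact solvers remain to be treated.

\end{document}
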